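\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Bound on Number of Non-Forgetting Tasks in Spherical Parameter Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Mirhosseini's theorem on the number $T$ of tasks that a continual learner can retain on the sphere $\mathbb{S}^{d-1}(\sqrt d)$ as $d\to\infty$. The task optima are sampled from a Neyman-Scott process with von Mises-Fisher clusters, and the theorem gives a condition on $T$ under which geodesic balls around the optima intersect with probability tending to one. Our proof is that the sum of the optima, rescaled to the sphere, lies in every ball. This follows from one second moment estimate, with no analysis of the von Mises-Fisher distribution, no random matrix theory and no minimax theorem. As a supplement, we determine the sharp threshold for intersection, and show that its sufficiency part persists when the intensities of the process depend on $d$.
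\end{abstract}

\section{Introduction}
A continual learner can avoid forgetting only if some parameter vector is acceptable for all the tasks it has met. The problem is therefore often studied through intersections of sets, one set for each task. This view underlies the hardness results of \cite{Knoblauch2020}, the ideal learner of \cite{Peng2023}, and the analysis of continual classification by successive projections in \cite{Evron2023}. Mirhosseini \cite{Mirhosseini2026} introduced a random model in which the sets are geodesic balls on a high dimensional sphere, with centers drawn from a clustered point process. The main result there, \cite[Theorem 1]{Mirhosseini2026}, states that the balls intersect with probability tending to one when their number is below an explicit bound.

The proof in \cite{Mirhosseini2026} passes through the cluster centers. It first finds the distance from an optimum to its center, by deriving the density of their inner product and applying Laplace's method. It then finds the smallest ball containing the centers, using the Bai-Yin theorem and Sion's minimax theorem. The triangle inequality joins the two estimates. Example 3 of the same paper contains a shorter substitute for the second step, based on the normalized sum of the distinct centers. That variant is the simplest earlier proof we know, and it still needs the whole first step.

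We keep the idea of a normalized sum from that example, but apply it to the optima themselves. The observation that permits this is that the number of clusters diverges, so that two sampled optima rarely belong to the same cluster. Optima from different clusters are independent and uniform, and the near orthogonality of such vectors is classical \cite{Hall2005,Cai2013}. The distance from an optimum to its center is thus never needed, and neither is the triangle inequality. The complete proof is in Appendices \ref{ProofProp1} and \ref{ProofThm1}, and it uses no result of \cite{Mirhosseini2026}.

Section \ref{sec1} defines the loss regions. Section \ref{sec2} describes the task optima and states the second moment estimate. Section \ref{sec3} states the theorem, followed by a supplementary sharp threshold on which the short proof does not depend.

\textit{Notations}: Vectors are bold, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. All limits are taken as $d\to\infty$ with $T$ fixed, and $\xrightarrow{P}$ stands for convergence in probability.

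\section{Spherical Parameter Space and Loss Regions}\label{sec1}
We use the model of \cite{Mirhosseini2026}. Parameters lie on $\mathbb{S}^{d-1}(\sqrt d)=\{\bm w\in\mathbb R^d:\|\bm w\|=\sqrt d\}$, with geodesic distance and balls
\begin{equation}
d_{geo}(\bm u,\bm v)=\sqrt d\arccos\frac{\langle\bm u,\bm v\rangle}{d},
\qquad
B_{\bm u}(r)=\{\bm w\in\mathbb{S}^{d-1}(\sqrt d):d_{geo}(\bm u,\bm w)\le r\}.
\end{equation}
Fix a tolerance $\eta\ge0$ and curvatures $\lambda_1,\dots,\lambda_T>0$. Task $i$ has an optimum $\bm\Theta_i$ on the sphere, and its loss region is the ball $B_{\bm\Theta_i}(r_i(d))$, where
\begin{equation}\label{radius}
\frac{r_i(d)}{\sqrt d}\longrightarrow\varphi_i:=\sqrt{\frac{2\eta}{\lambda_i}}.
\end{equation}
In \cite{Mirhosseini2026} this shape is motivated by a quadratic approximation of the loss, and is then a hypothesis of the theorem, with $r_i(d)/\sqrt d=\varphi_i$. The \textit{feasible set} is
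\begin{equation}
\mathcal K_T(\bm\Theta_{1:T}):=\bigcap_{i=1}^T B_{\bm\Theta_i}(r_i(d)).
\end{equation}

\section{Task Optima as Nearly Orthogonal Vectors}\label{sec2}
The Neyman-Scott process $\Phi$ has fixed parameters $\lambda,c>0$ and a concentration $\kappa=\kappa(d)\ge0$. It is built in two stages.

\subsubsection{Parent Process}
The number $N_p$ of parents is Poisson with mean $\lambda|\mathbb S^{d-1}(\sqrt d)|$, where $|\mathbb S^{d-1}(\sqrt d)|$ is the surface area. Given $N_p$, the parents $\bm Y_1,\dots,\bm Y_{N_p}$ are independent and uniform on the sphere.

\subsubsection{Offspring Process}
Each parent independently has a $\mathrm{Poisson}(c)$ number of offspring. Given the parents and these counts, the offspring are independent, and those of $\bm Y_k$ have the von Mises-Fisher density, proportional to $\exp\{\kappa\langle\bm Y_k,\bm\theta\rangle/d\}$. The set of all offspring is $\Phi$.

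\medskip
The optima $\bm\Theta_1,\dots,\bm\Theta_T$ are drawn from $\Phi$ uniformly without replacement. This requires $|\Phi|\ge T$, and we condition on that event throughout. The sphere encloses the cube $[-1,1]^d$, so its area is at least $2^d$. Hence the number of nonempty clusters, which is Poisson with mean $(1-e^{-c})\lambda|\mathbb S^{d-1}(\sqrt d)|$, tends to infinity in probability. In particular, the conditioning event has probability tending to one, and $N_p\xrightarrow{P}\infty$. We write $\bm X_i:=\bm\Theta_i/\sqrt d$.

\begin{proposition}[Near Orthogonality of Task Optima]\label{Prop1}
For $i\ne j$ and any choice of $\kappa(d)$,
\begin{equation}\label{moment}
\mathbb E\left[\langle\bm X_i,\bm X_j\rangle^2\right]\le\frac1d+\mathbb E\left[\frac1{N_p}\right]\longrightarrow0 .
\end{equation}
In particular, $\langle\bm X_i,\bm X_j\rangle\xrightarrow{P}0$.
\end{proposition}
\begin{proof}
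See Appendix \ref{ProofProp1}.
\end{proof}

\section{Number of Tasks under Non-Forgetting Constraint}\label{sec3}

\subsection{Sum of Task Optima and Bound on Number of Tasks}
For $\alpha>0$, put $u'_\alpha:=(\sqrt{1+4\alpha^2}-1)/(2\alpha)\in(0,1)$. The following is Theorem 1 of \cite{Mirhosseini2026}, with $1/0$ read as $+\infty$.

\begin{theorem}\label{Thm1}
Let $\lambda^*=\max_{1\le i\le T}\lambda_i$. Suppose that $\sqrt{2\eta/\lambda^*}>\arccos u'_\alpha$ and
\begin{equation}\label{Tbound}
T<\frac{1}{\cos^2\left(\sqrt{2\eta/\lambda^*}-\arccos u'_\alpha\right)}.
\end{equation}
Then $\mathbb P[\mathcal K_T(\bm\Theta_{1:T})\ne\emptyset]\to1$ when $d\to\infty$ with $\kappa/d\to\alpha$.
\end{theorem}
\begin{proof}
See Appendix \ref{ProofThm1}.
\end{proof}

\subsection{Sharp Threshold and Varying Intensities}
Two questions remain after the short proof: whether (\ref{Tbound}) is sharp, and whether its conclusion survives if the model is changed so that sampled optima often share a cluster. The next result answers both.

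\begin{theorem}\label{Thm2}
Let $a_i:=\cos\left(\min\{\varphi_i,\pi/2\}\right)$ and $A:=\sum_{i=1}^Ta_i^2$, and let $\kappa(d)\ge0$ be arbitrary.
\begin{enumerate}
\item[(i)] If $A<1$, then $\mathbb P[\mathcal K_T(\bm\Theta_{1:T})\ne\emptyset]\to1$. This holds even if $\lambda,c>0$ depend arbitrarily on $d$.
\item[(ii)] If $A>1$ and $\lambda,c$ are fixed, then $\mathbb P[\mathcal K_T(\bm\Theta_{1:T})\ne\emptyset]\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{ProofThm2}.
\end{proof}

The hypotheses of Theorem \ref{Thm1} imply $a_i<1/\sqrt T$ for every $i$, by (\ref{slack}) below. Part (i) therefore extends that theorem to all intensities. We make no claim about the boundary case $A=1$.

\textit{Example 1 (Equal curvatures)}: Let $\varphi_i=\arccos(1/10)$ for all $i$, and let $\alpha=2/3$, so that $\arccos u'_\alpha=\pi/3$. The right side of (\ref{Tbound}) is less than $4/3$, so (\ref{Tbound}) admits only $T=1$. By Theorem \ref{Thm2}, with probability tending to one, the feasible set is nonempty for $T\le99$ and empty for $T\ge101$.

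\begin{remark}[\textit{On the Capacity Bound}]
Theorem 2 of \cite{Mirhosseini2026} is a separate statement about mutual information. We do not reprove it, because it fails as printed. In the notation of that paper, take $T=1$, $\delta_1=0$ and $r_1(d)=\pi\sqrt d/2$. Then $\mathcal K_1$ is a hemisphere, $u_1=1/2$, and the least admissible divergence budget is $\rho_1=\log2$. The stated bound is thus $\log2-\log2=0$. However, the channel that outputs a uniform point $\bm W_1$ of $\mathcal K_1$ meets this budget, and its output is marginally uniform on the sphere, so $I(\bm\Theta_1;\bm W_1)=\log2$. The faulty step applies the data processing inequality with a set that depends on the optima. Theorem \ref{Thm1} is unaffected.
\end{remark}

\section{Conclusion}
The bound of \cite{Mirhosseini2026} on the number of non-forgetting tasks follows from two facts: the sampled optima are nearly orthogonal, and the sum of $T$ orthonormal vectors makes the angle $\arccos(1/\sqrt T)$ with each of them. The sharp threshold in this model is $\sum_i a_i^2=1$. It involves the curvatures of the individual tasks and does not depend on the concentration of the clusters.

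\appendices
\section{Proof of Proposition \ref{Prop1}}\label{ProofProp1}
\begin{proof}
Condition on $N_p=n$ and on $|\Phi|$. Independent Poisson counts with a given sum are multinomial, so we may let each point of $\Phi$ choose its parent independently and uniformly among the $n$ parents. Thus $\bm\Theta_i$ and $\bm\Theta_j$ share a parent with probability $1/n$, and in that case we use $\langle\bm X_i,\bm X_j\rangle^2\le1$.

The counts and the sampling do not depend on the locations. Hence, given two different parent labels, $\bm X_i$ and $\bm X_j$ are independent, and each is uniform by rotation invariance. Their inner product is then distributed as one coordinate of a uniform unit vector. Its second moment is $1/d$, because the $d$ squared coordinates sum to one.

Averaging gives the inequality in (\ref{moment}). Finally, $\mathbb E[1/N_p]\to0$ because $N_p\ge1$ and $N_p\xrightarrow{P}\infty$.
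\end{proof}

\section{Proof of Theorem \ref{Thm1}}\label{ProofThm1}
\begin{proof}
The angle $\sqrt{2\eta/\lambda^*}-\arccos u'_\alpha$ is positive, and by (\ref{Tbound}) its cosine is less than $1/\sqrt T$. It therefore exceeds $\arccos(1/\sqrt T)$. Each $\varphi_i$ is larger still, so
\begin{equation}\label{slack}
\varphi_i>\arccos\frac1{\sqrt T},\qquad i=1,\dots,T.
\end{equation}
Let $\bm S:=\bm X_1+\dots+\bm X_T$. By Proposition \ref{Prop1}, $\langle\bm S,\bm X_i\rangle\xrightarrow{P}1$ for each $i$, and summing over $i$ gives $\|\bm S\|^2\xrightarrow{P}T$. So $\bm W:=\sqrt d\,\bm S/\|\bm S\|$ is defined with probability tending to one, and
\begin{equation}\label{angle}
\frac{d_{geo}(\bm W,\bm\Theta_i)}{\sqrt d}=\arccos\frac{\langle\bm S,\bm X_i\rangle}{\|\bm S\|}\xrightarrow{P}\arccos\frac1{\sqrt T}.
\end{equation}
By (\ref{radius}), (\ref{slack}) and (\ref{angle}), $\bm W$ lies in all $T$ balls with probability tending to one.
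\end{proof}

\section{Proof of Theorem \ref{Thm2}}\label{ProofThm2}
For part (i) we replace the sum by the point of least norm in a convex hull. This is a standard device \cite{Wolfe1976}, and the same minimization, without weights, arises from the minimax step in \cite[Appendix C]{Mirhosseini2026}. Bounding the radius of an enclosing ball through pairwise distances is the idea of Jung's theorem; see \cite{Dekster1995} for the sphere. We prove what we use.

\begin{proof}[Proof of (i)]
We first show that, for $i\neq j$ and $\epsilon>0$,
\begin{equation}\label{onesided}
\mathbb P\left[\langle\bm X_i,\bm X_j\rangle<-\epsilon\right]\le\frac1{d\epsilon^2}.
\end{equation}
Let $U$ be one coordinate of a uniform unit vector, and put $Z(s):=\mathbb E[e^{sU}]=\mathbb E[\cosh(sU)]$, which is nondecreasing for $s\ge0$. Condition on the counts and on the parent labels of the sample. With respect to the law of two independent uniform unit vectors, $(\bm X_i,\bm X_j)$ has a density of the form $h(\langle\bm x,\bm x'\rangle)$. Indeed, for different parents $h=1$. For a common parent, averaging $e^{\kappa\langle\bm y,\bm x+\bm x'\rangle}/Z(\kappa)^2$ over its uniform direction $\bm y$ gives
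\begin{equation}
h(t)=\frac{Z(\kappa\sqrt{2+2t})}{Z(\kappa)^2}.
\end{equation}
In both cases $h$ is nondecreasing, so $1=\mathbb E[h(U)]\ge h(0)/2$. The probability in (\ref{onesided}) is therefore at most $2\,\mathbb P[U<-\epsilon]=\mathbb P[|U|>\epsilon]\le1/(d\epsilon^2)$.

Now choose constants $b_i>a_i$ with $B:=\sum_ib_i^2<1$, and set $\epsilon:=(1-B)/T$. By (\ref{onesided}), with probability at least $1-\binom T2/(d\epsilon^2)$, all inner products $\langle\bm X_i,\bm X_j\rangle$ are at least $-\epsilon$. On this event, let $\bm p$ be the point of least norm in the convex hull of $\bm X_1/b_1,\dots,\bm X_T/b_T$. Write $\bm p=\sum_ig_i\bm X_i$ with $g_i\ge0$ and $\sum_ib_ig_i=1$. Two applications of the Cauchy-Schwarz inequality give
\begin{equation}
\|\bm p\|^2\ge\sum_ig_i^2-\epsilon\Big(\sum_ig_i\Big)^2\ge B\sum_ig_i^2\ge\Big(\sum_ib_ig_i\Big)^2=1.
\end{equation}
Moving from $\bm p$ toward $\bm X_i/b_i$ cannot decrease the norm, so $\langle\bm p,\bm X_i/b_i-\bm p\rangle\ge0$. Hence
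\begin{equation}
\frac{\langle\bm p,\bm X_i\rangle}{\|\bm p\|}\ge b_i\|\bm p\|\ge b_i .
\end{equation}
Since $\arccos b_i<\arccos a_i\le\varphi_i$, the point $\sqrt d\,\bm p/\|\bm p\|$ lies in $\mathcal K_T(\bm\Theta_{1:T})$ once $d$ is large.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $\bm V:=\sum_ia_i\bm X_i$. Proposition \ref{Prop1} gives $\|\bm V\|\xrightarrow{P}\sqrt A$. If $\sqrt d\,\bm w$ is feasible, then $\langle\bm w,\bm X_i\rangle\ge a_i-o(1)$ for every $i$ with $a_i>0$, where the error is deterministic and comes from (\ref{radius}). Feasibility thus forces
\begin{equation}
\|\bm V\|\ge\langle\bm w,\bm V\rangle\ge A-o(1).
\end{equation}
As $A>\sqrt A$, the probability of this event tends to zero.
\end{proof}

\end{document}
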